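# The minimax rate of sufficient dimension reduction when the scale vanishes on a smooth hypersurface

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal quantile regression estimates directions of the central subspace from heteroscedastic data at the root-$n$ rate. We determine how far this rate can be improved when the conditional scale has zeros. We consider location-scale models with $d$ indices and $p$ predictors, where $2\le d<p$ are fixed and known, and the location and scale functions are unknown with Hölder smoothness $s>1$. The zeros of the scale are assumed to be simple, and the gradients of the two functions on the zero set are assumed to span all $d$ directions. Under the linearity condition and regularity conditions on the predictor and error densities, the minimax rate for the central subspace is
$$n^{-(2s+d-1)/(2s+2d-2)},$$
strictly between $n^{-1/2}$ and $n^{-1}$. One estimator, based on an exhaustive search, attains this rate for all $s$ in a given compact range, with no logarithmic loss and without knowing the error distribution. The lower bound holds even for standard normal predictors and errors.

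**MSC 2020 subject classifications:** 62G05, 62C20, 62B05.

**Keywords and phrases:** Adaptive estimation, heteroscedasticity, infinite Fisher information, minimax lower bound, sufficient dimension reduction.

**Contents:** 1. Introduction. 2. Dimension reduction with a vanishing scale. 3. Lower bound. 4. Conclusion. Appendix. References.

## 1. Introduction

### 1.1. Background on rates in sufficient dimension reduction

Given a response $Y$ and a predictor $\mathbf X\in\mathbb R^p$, sufficient dimension reduction (SDR) looks for a $p\times d$ matrix $\mathbf B$ with orthonormal columns such that
$$Y\perp \mathbf X\mid \mathbf B^\top\mathbf X. \tag{1.1}$$
The smallest possible $\operatorname{span}(\mathbf B)$ is the central subspace $\mathcal S_{Y|\mathbf X}$. We measure estimation error by $\operatorname{dist}(\mathbf B_1,\mathbf B_2)=\|\mathbf B_1\mathbf B_1^\top-\mathbf B_2\mathbf B_2^\top\|_F$.

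Wang, Shin and Wu [18] observed that sliced inverse regression [12] and the principal support vector machine [11] can make poor use of heteroscedasticity. They proposed principal quantile regression (PQR), and their Corollary 1 gives it the rate $n^{-1/2}$. Kong and Xia [8] had earlier used gradients of conditional quantiles to recover the whole central subspace.

The optimality theory is also on the root-$n$ scale. Ma and Zhu [15] constructed semiparametrically efficient estimators, and Lin, Li, Huang and Liu [13] found how the minimax risk depends on $p$. With normal predictors and errors, Lipschitz location and scale functions, and a scale bounded away from zero, the usual two-point argument rules out any rate faster than $n^{-1/2}$.

### 1.2. Motivation

Several examples in [18] have a scale that is not bounded away from zero. One is their model (L6),
$$Y=X_1(X_1+X_2+1)+(X_3+2)\epsilon, \tag{1.2}$$
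with standard normal predictors and error. Among their linear SDR simulations, this is the model on which PQR has its largest error.

In (1.2), all conditional quantiles meet on the hyperplane $X_3=-2$. An observation at distance $t$ from this hyperplane carries Fisher information of order $t^{-2}$ about $\mathbf B$. The total information is infinite, so the efficiency bound of [15] places no limit on the rate.

In SDR, however, the link functions are unknown. We therefore do not know that the zero set is flat. In $\mathbb R^d$, a zero set of smoothness $s$ can be located to a resolution of about
$$h_n(s)=n^{-s/(s+d-1)}.$$
Cutting off $n\int t^{-2}dt$ at this resolution suggests the rate
$$r_n(s)=\{h_n(s)/n\}^{1/2}=n^{-(2s+d-1)/(2s+2d-2)}. \tag{1.3}$$

We prove that (1.3) is the minimax rate for $d\ge2$ under conditions (C1)–(C4) below. Model (1.2) satisfies these conditions for every $s$. Its central subspace can thus be estimated at the rate $n^{-(s+1)/(s+2)}$ without knowledge of the links. No estimator does better uniformly over small $s$-smooth deformations of its zero set and rotations of its indices.

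Rates beyond $n^{-1/2}$ are classical in parametric families with singular densities [6]. The closest nonparametric results that we know concern the area under an unknown boundary; see Korostelev and Tsybakov [9], Gayraud [4], and Reiß and Selk [16]. The rate $n^{-(s+1/2)/(s+1)}$ obtained in [16] for $s\le1$ has the same form as (1.3) with $d=2$. Those works estimate an integral of a boundary at which the density jumps. Here the target is a subspace, the hypersurface is a nuisance parameter, and the errors may be normal. Also, the adaptive estimator in [16] loses a logarithmic factor, whereas in our problem adaptation costs only a constant.

Section 2 constructs the estimator and states the upper bounds. Section 3 gives the lower bound, and Section 4 concludes. The proofs are in the Appendix.

## 2. Dimension reduction with a vanishing scale

### 2.1. The model

Fix $2\le d<p$, $R>0$ and $L\ge1$, and put $k=d-1$. Let $r$ be the largest integer strictly below $s$. We write $\|F\|_s\le L$ on a convex set if the derivatives of $F$ of orders $0,\dots,r$ have operator norm at most $L$ there, and
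$$\|D^rF(\mathbf u)-D^rF(\mathbf u')\|\le L\|\mathbf u-\mathbf u'\|^{s-r}\quad\text{whenever }\|\mathbf u-\mathbf u'\|\le1 .$$

For $s>1$, let $\mathcal F_s$ be the set of maps $F=(\sigma,m)^\top$ from $\{\mathbf u\in\mathbb R^d:\|\mathbf u\|\le2R\}$ to $\mathbb R^2$ such that

- (a) $\|F\|_s\le L$;
- (b) $|\sigma|+\|\nabla\sigma\|\ge1/L$;
- (c) for each unit vector $\mathbf v\in\mathbb R^d$, there is $\mathbf u$ with $\|\mathbf u\|\le R$, $\sigma(\mathbf u)=0$ and $\|DF(\mathbf u)\mathbf v\|\ge1/L$.

The function $\sigma$ is signed, as in (1.2). Property (b) says that its zeros are simple. Property (c) says that the vectors $\nabla\sigma$ and $\nabla m$, taken over the zero set, span $\mathbb R^d$. The classes $\mathcal F_s$ decrease with $s$ and are invariant under orthogonal transformations of $\mathbf u$.

Let $\mathcal P_s$ be the set of distributions satisfying (1.1) and the following conditions, where $\mathbf U=\mathbf B^\top\mathbf X$.

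- **(C1)** $\mathbf X$ has an $L$-Lipschitz density $f$, with $f(\mathbf x)\le Le^{-\|\mathbf x\|/L}$ everywhere and $f(\mathbf x)\ge1/L$ for $\|\mathbf x\|\le2R$.
- **(C2)** $E(\mathbf X\mid\mathbf U)$ is an affine function of $\mathbf U$.
- **(C3)** For $\|\mathbf u\|\le2R$, the law of $Y$ given $\mathbf U=\mathbf u$ is that of $m(\mathbf u)+\sigma(\mathbf u)\epsilon$, where $F=(\sigma,m)^\top\in\mathcal F_s$.
- **(C4)** The law of $\epsilon$ does not depend on $\mathbf u$, has a density bounded by $L$, and satisfies $E\log(1+|\epsilon|)\le L$.

Condition (C2) is the linearity condition used for PQR. The error need not be symmetric or have a mean. For $\|\mathbf u\|>2R$, the conditional law of $Y$ is arbitrary.

These conditions imply $\operatorname{span}(\mathbf B)=\mathcal S_{Y|\mathbf X}$. Indeed, let $\mathbf w$ be orthogonal to some dimension reduction subspace. On $\|\mathbf x\|<2R$, the law of $Y$ given $\mathbf X=\mathbf x$ is weakly continuous in $\mathbf x$ and constant along $\mathbf w$. It is a point mass at $m$ exactly where $\sigma=0$. Hence $DF\,\mathbf B^\top\mathbf w=0$ at these zeros, and (c) gives $\mathbf B^\top\mathbf w=0$.

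### 2.2. Finite sample estimation

Fix $1<\underline s\le\bar s<\infty$. In this section and its proofs, $c$ and $C$ denote positive constants depending only on $p,d,R,L,\underline s,\bar s$. To simplify notation, we assume $2n$ independent observations, split into two halves. All bounds are for sufficiently large $n$.

We first describe the estimator for a working smoothness $s\in[\underline s,\bar s]$. Put $h=h_n(s)$, so that $nh=h^{-k/s}$. For a scale-location pair $\mathbf a=(a_1,a_2)$, let $\lambda(\mathbf a)=|a_1|+h$, and write
$$\mathbf a\sim_K\mathbf a'\quad\text{if}\quad\|\mathbf a-\mathbf a'\|\le K\min\{\lambda(\mathbf a),\lambda(\mathbf a')\}.$$
This relation asks for accuracy $h$ near the zero set and for less accuracy elsewhere.

**Lemma 1.** *There is a finite set $\mathcal G\subset\mathcal F_s$ with $\log|\mathcal G|\le Cnh$ such that, for every $F\in\mathcal F_s$, some $F'\in\mathcal G$ satisfies $F'(\mathbf u)\sim_CF(\mathbf u)$ for all $\|\mathbf u\|\le5R/3$.*

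**Step 1: a pilot estimate from the first half.** Let $\Theta$ consist of the pairs $\theta=(\mathbf B',F')$, where $F'\in\mathcal G$ and $\mathbf B'$ lies in a minimal $h$-net of the $p\times d$ matrices with orthonormal columns. Write $\theta(\mathbf x)=F'(\mathbf B'^\top\mathbf x)$ for $\mathbf x\in\mathcal W=\{\|\mathbf x\|\le5R/3\}$. Let $K_1,K_2$ be tuning constants.

Two candidates $\theta,\theta'$ are compared by a vote. Observation $i$ abstains if $\mathbf X_i\notin\mathcal W$ or $\theta(\mathbf X_i)\sim_{K_2}\theta'(\mathbf X_i)$. Otherwise, let $\mathbf a$ be whichever of $\theta(\mathbf X_i),\theta'(\mathbf X_i)$ has the smaller $\lambda$, with ties broken by a fixed ordering of $\Theta$. The observation votes for that candidate if
$$|Y_i-a_2|\le K_1\lambda(\mathbf a), \tag{2.1}$$
and for the other candidate if not. Let $N(\theta,\theta')$ be the number of votes for $\theta'$ minus the number for $\theta$, and set
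$$\tilde\theta=(\tilde{\mathbf B},\tilde F)\in\operatorname*{argmin}_{\theta\in\Theta}\max_{\theta'\in\Theta}N(\theta,\theta').$$
Selection by pairwise tests follows Birgé [2], and this minimax form follows Baraud, Birgé and Sart [1]. The coverage test (2.1) lets us do without a likelihood.

**Step 2: an estimating equation on the second half.** Let $\bar F=(\bar\sigma,\bar m)^\top$ be the convolution of $\tilde F=(\tilde\sigma,\tilde m)^\top$ with a fixed smooth probability kernel, rescaled to have support of radius $h$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to 1 for $\|\mathbf u\|\le7R/6$ and to 0 for $\|\mathbf u\|\ge4R/3$. Put
$$\kappa(t)=(1-t^2)_+^4,\qquad Q(a_1,a_2)=\kappa(a_1)\kappa(a_2),\qquad H=Mh,$$
where $M\ge1$ is a tuning constant, and define
$$\mathbf g(\mathbf u,y)=-\chi(\mathbf u)\,D\bar F(\mathbf u)^\top\,\nabla Q\!\left(\frac{\bar\sigma(\mathbf u)}H,\frac{\bar m(\mathbf u)-y}H\right).$$

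Let $\tilde{\mathbf B}_\perp$ be an orthonormal basis of the orthogonal complement of $\operatorname{span}(\tilde{\mathbf B})$. We parametrize nearby subspaces by
$$\mathbf B_{\mathbf A}=(\tilde{\mathbf B}+\tilde{\mathbf B}_\perp\mathbf A)(\mathbf I_d+\mathbf A^\top\mathbf A)^{-1/2},\qquad \mathbf A\in\mathcal A=\{\mathbf A\in\mathbb R^{(p-d)\times d}:\|\mathbf A\|_F\le\sqrt M\,h\}.$$
Let $\hat{\boldsymbol\mu}$ and $\hat{\boldsymbol\Sigma}$ be the sample mean and covariance of the first half. Define
$$\hat{\boldsymbol\Pi}_{\mathbf A}=\mathbf I_p-\hat{\boldsymbol\Sigma}\mathbf B_{\mathbf A}(\mathbf B_{\mathbf A}^\top\hat{\boldsymbol\Sigma}\mathbf B_{\mathbf A})^{-1}\mathbf B_{\mathbf A}^\top,$$
$$\Psi(\mathbf A)=\tilde{\mathbf B}_\perp^\top\hat{\boldsymbol\Pi}_{\mathbf A}\,\frac1n\sum_{i=n+1}^{2n}(\mathbf X_i-\hat{\boldsymbol\mu})\,\mathbf g(\mathbf B_{\mathbf A}^\top\mathbf X_i,Y_i)^\top. \tag{2.2}$$
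The estimate is $\mathbf B_{\hat{\mathbf A}}$, where $\hat{\mathbf A}$ minimizes $\|\Psi\|_F$ over $\mathcal A$. The function (2.2) belongs to the family of estimating functions of Ma and Zhu [14]. The gain in rate comes from concentrating $\mathbf g$ in a thin layer around the estimated zero set.

### 2.3. Large sample properties

The first result does not use the linearity condition.

**Theorem 1.** *There are constants $K_1,K_2$ such that the following holds. Under (1.1), (C1), (C3) and (C4), with probability at least $1-e^{-nh}$,*
$$\operatorname{vol}\{\mathbf x\in\mathcal W:\tilde\theta(\mathbf x)\not\sim_CF(\mathbf B^\top\mathbf x)\}\le Ch\qquad\text{and}\qquad\operatorname{dist}(\tilde{\mathbf B},\mathbf B)\le Ch. \tag{2.3}$$

Let $\boldsymbol\mu$ and $\boldsymbol\Sigma$ be the mean and covariance of $\mathbf X$, and let $\Omega$ be the event
$$\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|+\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le\{nMh_n(\underline s)\}^{-1/2}.$$
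By Chebyshev's inequality, $P(\Omega^c)\le CMh_n(\underline s)\to0$.

**Theorem 2.** *There is a constant $c_0>0$ such that the following hold for every sufficiently large fixed $M$ and every working smoothness $s\in[\underline s,\bar s]$.*

*(i) Let $P\in\mathcal P_{\underline s}$. If $\Omega$ occurs and $\mathcal S_{Y|\mathbf X}=\operatorname{span}(\mathbf B_{\mathbf A_0})$ for some $\mathbf A_0\in\mathcal A$, then*
$$E\{\|\Psi(\mathbf A_0)\|_F^2\mid\text{first half}\}\le CH/n.$$

*(ii) Let $P\in\mathcal P_s$. On $\Omega$, except on an event of probability at most $C/(nh)$,*
$$\|\Psi(\mathbf A)-\Psi(\mathbf A')\|_F\ge c_0\|\mathbf A-\mathbf A'\|_F\quad\text{for all }\mathbf A,\mathbf A'\in\mathcal A. \tag{2.4}$$

Together, these theorems give the rate $r_n(s)$ when $s$ is known.

### 2.4. Determination of the resolution

Theorem 2(i) holds even when the working smoothness is too large, and (2.4) depends only on the data. We use these two facts to choose the resolution by a sequential rule in the spirit of Lepski [10].

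Let $h_j=2^{-j}h_n(\underline s)$ for $j=0,\dots,J$, where $J$ is the last index with $h_J\ge h_n(\bar s)$. Each $h_j$ equals $h_n(s_j)$ for some $s_j\in[\underline s,\bar s]$. Steps 1 and 2 with working smoothness $s_j$ produce a pilot $\tilde{\mathbf B}_j$ and an estimate $\hat{\mathbf B}_j$. We accept level $j$ if

1. (2.4) holds at level $j$, and
2. either $j=0$ or $\operatorname{dist}(\tilde{\mathbf B}_j,\hat{\mathbf B}_{j-1})\le\sqrt M\,h_j/2$.

Let $\hat\jmath$ be the largest $j$ such that levels $0,\dots,j$ are all accepted, or 0 if there is none. Put $\hat{\mathbf B}=\hat{\mathbf B}_{\hat\jmath}$.

**Theorem 3.** *With tuning constants depending only on $p,d,R,L,\underline s,\bar s$, for every $x>0$,*
$$\limsup_{n\to\infty}\ \sup_{s\in[\underline s,\bar s]}\ \sup_{P\in\mathcal P_s}P\{\operatorname{dist}(\hat{\mathbf B},\mathbf B)>x\,r_n(s)\}\le C/x^2.$$

## 3. Lower bound

Write $\mathbf B^\top\mathbf X=(T,\mathbf Z)\in\mathbb R\times\mathbb R^k$. Fix infinitely differentiable functions $m_0,\zeta_0$ on $\mathbb R^k$ such that the vectors $(1,-\nabla\zeta_0(\mathbf z))$ and $(0,\nabla m_0(\mathbf z))$, $\mathbf z\in\mathbb R^k$, span $\mathbb R^d$. Consider the models
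$$Y=m_0(\mathbf Z)+\{T-\zeta_0(\mathbf Z)-\zeta(\mathbf Z)\}\epsilon, \tag{3.1}$$
where $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$ and $\epsilon\sim N(0,1)$ are independent. Only $\mathbf B$ and the deformation $\zeta$ are unknown.

Model (1.2) is the case $m_0(\mathbf z)=z_1(z_1+z_2+1)$, $\zeta_0=-2$, $\zeta=0$. The choice $m_0=0$, $\zeta_0(\mathbf z)=\|\mathbf z\|^2$ gives an error-only model.

**Theorem 4.** *Let $2\le d<p$, $s>1$ and $\delta>0$. There is $c>0$ such that, for $n$ observations from (3.1),*
$$\liminf_{n\to\infty}\ \inf_{\hat{\mathbf B}}\ \sup_{\mathbf B,\ \|\zeta\|_s\le\delta}P\{\operatorname{dist}(\hat{\mathbf B},\mathbf B)\ge c\,r_n(s)\}\ge\frac14,$$
*where the infimum is over all estimators.*

For each fixed $\zeta$, the Fisher information about $\mathbf B$ is infinite. The proof shows that averaging over a random $\zeta$ reduces it to $O\{n/h_n(s)\}$. As in the van Trees inequality [5], we integrate by parts against the prior, but here the direction of differentiation depends on the data. We move the zero set near one observation while holding it nearly fixed at the most informative neighboring observation. This choice avoids a logarithmic loss.

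Take $\zeta_0=0$ and $m_0(\mathbf z)=\|\mathbf z\|^2$. For any $R$, finitely many zeros in the open ball of radius $R$ verify property (c), which therefore persists for small $\delta$. The other conditions hold for large $L$. Theorems 3 and 4 now give the following.

**Corollary 1.** *Let $2\le d<p$, $R>0$ and $1<\underline s\le\bar s<\infty$, and let $L$ be sufficiently large. For each $s\in[\underline s,\bar s]$, the minimax rate in probability for $\mathcal S_{Y|\mathbf X}$ over $\mathcal P_s$ is $r_n(s)$. One estimator attains all these rates.*

If $F$ were known, Step 1 could use $\mathcal G=\{F\}$ and $h=(\log n)/n$. The proof of Theorem 1 would apply unchanged and give an error of $O_P\{(\log n)/n\}$. Not knowing the links therefore costs a power of $n$, although the rate remains faster than root-$n$.

## 4. Conclusion

Under (C1)–(C4), the root-$n$ rate can be improved by a factor of order $n^{s/(2s+2d-2)}$, and no further. The exponent depends on the smoothness and the structural dimension, but not on $p$.

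These results describe a statistical limit. Step 1 searches a set whose size is superpolynomial in $n$, and the tuning constants are not calibrated for practical use. It remains open whether a polynomial-time estimator attains the same rate.

## Appendix

### Preliminaries

Let $\mathcal U_i=\{\mathbf u\in\mathbb R^d:\|\mathbf u\|\le(1+i/6)R\}$ for $i=0,\dots,6$, and let $\gamma=\min(\underline s-1,1)$.

Since $\mathbf a\sim_K\mathbf a'$ implies $\lambda(\mathbf a')\le(1+K)\lambda(\mathbf a)$,
$$\mathbf a\sim_K\mathbf a'\ \text{ and }\ \mathbf a'\sim_{K'}\mathbf a''\quad\Longrightarrow\quad\mathbf a\sim_{K+K'+KK'}\mathbf a''. \tag{A.1}$$
Also, $\|\mathbf a-\mathbf a'\|\le Kh$ implies $\mathbf a\sim_K\mathbf a'$.

Fix $0<r_0\le\min(R/24,1/4)$ with $L(4r_0)^\gamma\le1/(4L)$. Let $F\in\mathcal F_{\underline s}$ and $\mathbf u\in\mathcal U_5$. On the ball of radius $4r_0$ about $\mathbf u$, we have $\|DF-DF(\mathbf u)\|\le1/(4L)$. If $|\sigma(\mathbf u)|\le1/(2L)$, then by (b) there is a unit vector $\mathbf e$ such that
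$$\mathbf e^\top\nabla\sigma\ge1/(4L)\quad\text{on that ball.} \tag{A.2}$$
This has three consequences.

- **(G1)** If $\mathbf u\in\mathcal U_5$ and $|\sigma(\mathbf u)|\le r_0/(4L)$, then $\sigma$ has a zero within distance $4L|\sigma(\mathbf u)|$ of $\mathbf u$.
- **(G2)** $\operatorname{vol}\{\mathbf u\in\mathcal U_5:|\sigma(\mathbf u)|\le t\}\le Ct$ for all $t>0$.
- **(G3)** If $\mathbf u_0\in\mathcal U_0$ is a zero and $0<t\le c$, then $\operatorname{vol}\{\mathbf u:\|\mathbf u-\mathbf u_0\|\le r_0,\ |\sigma(\mathbf u)|\le t\}\ge ct$.

For (G1), move along $\pm\mathbf e$. For (G2), cover the set by boundedly many such balls and integrate along $\mathbf e$ in each. For (G3), every line parallel to $\mathbf e$ passing within $cr_0$ of $\mathbf u_0$ has a zero within $r_0/2$ of $\mathbf u_0$, and $|\sigma|\le t$ within distance $t/L$ of that zero.

Finally, the singular values of $\mathbf A$ are the tangents of the principal angles between $\mathbf B_{\mathbf A}$ and $\tilde{\mathbf B}$. Hence
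$$\operatorname{dist}(\tilde{\mathbf B},\mathbf B)\le1\ \Longrightarrow\ \operatorname{span}(\mathbf B)=\operatorname{span}(\mathbf B_{\mathbf A_0})\text{ with }\|\mathbf A_0\|_F\le\operatorname{dist}(\tilde{\mathbf B},\mathbf B). \tag{A.3}$$

### Proof of Lemma 1

We use polynomial coding in the manner of Kolmogorov and Tikhomirov [7] and Birman and Solomjak [3], restricted to the zero set.

Consider dyadic cubes of side $2^{-i}$ for $i_0\le i\le i_1$. Here $i_0$ is the first level at which the diameter is at most $r_0$, and $2^{-i_1}\asymp h^{1/s}$. Call a cube *active* for $F$ if it contains a zero of $\sigma$ lying within $r_0$ of $\mathcal U_4$. An active cube lies in $\mathcal U_5$, and $|\sigma|\le C2^{-i}$ on it. By (G2), level $i$ has at most $C2^{ik}$ active cubes.

On each active cube, take the Taylor polynomial of $F$ of degree $r$ at the center. Express it in coordinates rescaled by $2^i$, and round its coefficients to multiples of $2^{-is}$. The result is within $C2^{-is}$ of $F$ on the cube. The *code* of $F$ is the list of its active cubes and these polynomials.

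There are boundedly many possibilities at level $i_0$. At later levels, the parent of an active cube is active, and their polynomials differ by at most $C2^{-is}$ on the child. By equivalence of norms on polynomials, the parent's polynomial leaves at most $C$ possibilities for the child's. The number of codes is therefore at most
$$\exp\Big(C\sum_{i=i_0}^{i_1}2^{ik}\Big)\le\exp(Cnh).$$
Let $\mathcal G$ contain one member of $\mathcal F_s$ for each code that occurs.

Suppose $F$ and $F'$ have the same code. Then $\|F-F'\|\le Ch$ at every zero of $\sigma$ or $\sigma'$ within $r_0$ of $\mathcal U_4$. Take $\mathbf u\in\mathcal U_4$ and put $t=\min\{|\sigma(\mathbf u)|,|\sigma'(\mathbf u)|\}$. If $t\le r_0/(4L)$, then (G1) and the Lipschitz bound give $\|F(\mathbf u)-F'(\mathbf u)\|\le C(t+h)$. Otherwise, the same inequality follows from $\|F-F'\|\le2L$. ■

### Proof of Theorem 1

Write $\theta_0(\mathbf x)=F(\mathbf B^\top\mathbf x)$. Since $k\ge1$, we have $\log n\le Cnh$, so $\log|\Theta|\le Cnh$. By Lemma 1 and (A.1), there are a constant $K_0$ and a candidate $\theta^*$ with $\theta^*(\mathbf x)\sim_{K_0}\theta_0(\mathbf x)$ on $\mathcal W$.

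**– Each vote favors $\theta^*$ with probability at least 0.9.** Condition on a value $\mathbf x$ at which a vote is cast between $\theta^*$ and another candidate. Let $\mathbf a$ be the pair used in (2.1), and $\mathbf a'$ the other pair. Put $\lambda=\lambda(\mathbf a)$ and $\mathbf a^0=\theta_0(\mathbf x)=(\sigma,m)$.

If $\mathbf a=\theta^*(\mathbf x)$, then $|Y-a_2|\le(1+K_0)(1+|\epsilon|)\lambda$. By (C4), we can choose $K_1$ so that (2.1) has probability at least 0.9.

If $\mathbf a'=\theta^*(\mathbf x)$, then
$$K_2\lambda<\|\mathbf a-\mathbf a'\|\le\|\mathbf a-\mathbf a^0\|+K_0(\lambda+\|\mathbf a-\mathbf a^0\|).$$
Hence $\|\mathbf a-\mathbf a^0\|>K^2\lambda$, where $K^2=(K_2-K_0)/(1+K_0)$. When $|\sigma|\ge K\lambda$, the density bound shows that (2.1) has probability at most $2K_1L/K$. When $|\sigma|<K\lambda$, we have $|m-a_2|\ge(K^2-K-1)\lambda$, so (2.1) requires
$$|\epsilon|\ge(K^2-K-1-K_1)/K.$$
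For large $K_2$, the probability of (2.1) is at most 0.1 in both cases.

**– The volume bound.** Let $q_\theta$ be the probability that an observation votes between $\theta$ and $\theta^*$. Since $0.9e^{-1}+0.1e<2/3$,
$$Ee^{-N(\theta,\theta^*)}\le e^{-nq_\theta/3}.$$
Put $z=\log|\Theta|+nh$. By Markov's inequality and a union bound, with probability at least $1-e^{-nh}$,
$$N(\theta,\theta^*)\ge nq_\theta/3-z\quad\text{for all }\theta\in\Theta.$$
Since $N$ is antisymmetric, $\max_\theta N(\theta^*,\theta)\le z$ on this event. The definition of $\tilde\theta$ gives $N(\tilde\theta,\theta^*)\le z$, so $q_{\tilde\theta}\le6z/n\le Ch$. The first part of (2.3) follows from (C1) and (A.1). Call the set in that bound *exceptional*.

**– The subspace bound.** Let $\mathbf w$ be a unit vector orthogonal to $\tilde{\mathbf B}$. Write $\mathbf B^\top\mathbf w=\beta\mathbf v$, with $\|\mathbf v\|=1$ and $0\le\beta\le1$. Choose a zero $\mathbf u_0$ for $\mathbf v$ as in (c). By (G3), for a large enough constant $C'$, the set
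$$\{\mathbf B\mathbf u+\mathbf z:\ \|\mathbf u-\mathbf u_0\|\le r_0,\ |\sigma(\mathbf u)|\le C'h,\ \mathbf B^\top\mathbf z=0,\ \|\mathbf z\|\le r_0\}$$
has more than twice the volume of the exceptional set. It therefore contains a point $\mathbf x$ such that neither $\mathbf x$ nor $\mathbf x+r_0\mathbf w$ is exceptional. Both points lie in $\mathcal W$, and $\tilde\theta$ takes the same value at them. With $\mathbf u=\mathbf B^\top\mathbf x$, (A.1) gives
$$\|F(\mathbf u+r_0\beta\mathbf v)-F(\mathbf u)\|\le Ch.$$
The left side is at least $3r_0\beta/(4L)$, by the choice of $r_0$. Thus $\beta\le Ch$ for every such $\mathbf w$, which proves the second part of (2.3). ■

### Proof of Theorem 2

Condition on the first half and assume $\Omega$. The constants $c,C$ do not depend on $M$. Terms written $o(1)$ tend to zero uniformly as $n\to\infty$ with $M$ fixed.

On $\mathcal U_5$, the usual bounds for convolution give
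$$\|\bar F-\tilde F\|\le Ch,\quad\|D\bar F-D\tilde F\|\le Ch^\gamma,\quad\|D^2\bar F\|\le Ch^{\gamma-1},\quad\|D^3\bar F\|\le Ch^{\gamma-2}.$$
For large $M$, the function $\mathbf g$ vanishes unless $\mathbf u\in\mathcal T=\{\mathbf u\in\mathcal U_2:|\tilde\sigma(\mathbf u)|\le2H\}$. Since $Q$ is $C^3$,
$$\|D_{\mathbf u}^i\mathbf g\|\le CH^{-i}\ \ (i=0,1,2),\qquad D_{\mathbf u}\mathbf g=-H^{-1}\chi\,D\bar F^\top\,\nabla^2Q\,D\bar F+O(h^{\gamma-1})\mathbb 1_{\mathcal T}. \tag{A.4}$$

Define the envelope
$$\mathcal E(\mathbf x)=(1+\|\mathbf x\|)^3\,\mathbb 1\{\mathbf B_{\mathbf A}^\top\mathbf x\in\mathcal T\text{ for some }\mathbf A\in\mathcal A\}.$$
Suppose $\mathcal E(\mathbf x)>0$ and $\|\mathbf x\|\le\rho\le c/H$. Then $\tilde{\mathbf B}^\top\mathbf x\in\mathcal U_3$ and $|\tilde\sigma(\tilde{\mathbf B}^\top\mathbf x)|\le CH(1+\rho)$. By (G2), the set $\{\mathcal E>0,\ \|\mathbf x\|\le\rho\}$ has volume at most $CH(1+\rho)^{p+1}$. This volume bound is trivial for $\rho>c/H$. Summing over spherical shells and using (C1), we obtain
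$$E\mathcal E(\mathbf X)\le E\mathcal E(\mathbf X)^2\le CH. \tag{A.5}$$

**– Proof of (i).** Change the basis of the central subspace so that $\mathbf B=\mathbf B_{\mathbf A_0}$. Let $\boldsymbol\Pi$ be $\hat{\boldsymbol\Pi}_{\mathbf A_0}$ with $\boldsymbol\Sigma$ in place of $\hat{\boldsymbol\Sigma}$. The eigenvalues of $\boldsymbol\Sigma$ lie in $[c,C]$ by (C1). By (C2) and (1.1),
$$\boldsymbol\Pi(\mathbf X-\boldsymbol\mu)=\mathbf X-E(\mathbf X\mid\mathbf U,Y). \tag{A.6}$$
Thus $\boldsymbol\Pi(\mathbf X-\boldsymbol\mu)\mathbf g(\mathbf U,Y)^\top$ has mean zero. On $\Omega$, (A.5) shows that each summand of $\Psi(\mathbf A_0)$ has mean of norm at most $CH(nH)^{-1/2}$ and second moment at most $CH$. This proves (i).

**– Reduction of (ii) to an integral.** We may assume (2.3). By (A.3), we can take $\mathbf B=\mathbf B_{\mathbf A_0}$ with $\|\mathbf A_0\|_F\le Ch$, and $\mathbf A_0\in\mathcal A$ for large $M$. We will show that
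$$\langle\boldsymbol\Delta,\ E\,D\Psi(\mathbf A_0)[\boldsymbol\Delta]\rangle\ge3c_0\quad\text{whenever }\|\boldsymbol\Delta\|_F=1. \tag{A.7}$$

This suffices. The summands of $D\Psi(\mathbf A_0)$ are bounded by $C\mathcal E(\mathbf X_i)/H$. By (A.5) and Chebyshev's inequality, with probability at least $1-C/(nH)$,
$$\|D\Psi(\mathbf A_0)-E\,D\Psi(\mathbf A_0)\|\le c_0\qquad\text{and}\qquad\frac1n\sum_{i>n}\mathcal E(\mathbf X_i)\le CH.$$
The second bound and (A.4) give $\|D^2\Psi\|\le C/H$ on $\mathcal A$. Hence $D\Psi$ varies by at most $C/\sqrt M\le c_0$ on $\mathcal A$. Integrating along the segment from $\mathbf A'$ to $\mathbf A$ gives (2.4).

To prove (A.7), note that the derivative of $\mathbf B_{\mathbf A}$ at $\mathbf A_0$ in the direction $\boldsymbol\Delta$ is $\tilde{\mathbf B}_\perp\boldsymbol\Delta+O(h)$. By (A.4) and (A.5), differentiating $\hat{\boldsymbol\Pi}_{\mathbf A}$ contributes $O(H)$, and replacing the sample moments by population moments contributes $o(1)$.

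Let $f_{\mathbf U}$ be the density of $\mathbf U$, and put $\boldsymbol\Gamma(\mathbf u)=\operatorname{cov}(\tilde{\mathbf B}_\perp^\top\mathbf X\mid\mathbf U=\mathbf u)$. By (A.4) and (A.6), the left side of (A.7) equals
$$\frac1H\int\operatorname{tr}\{\mathbf W(\mathbf u)\mathbf V(\mathbf u)\}\,d\mathbf u+o(1), \tag{A.8}$$
where
$$\mathbf W=\chi f_{\mathbf U}\,D\bar F\,\boldsymbol\Delta^\top\boldsymbol\Gamma\boldsymbol\Delta\,D\bar F^\top,\qquad\mathbf V=-E_\epsilon\,\nabla^2Q\Big(\frac{\bar\sigma}H,\frac{\bar m-m-\sigma\epsilon}H\Big).$$

The matrices $\mathbf W$ are positive semidefinite, uniformly bounded and equicontinuous in $\mathbf u$. For equicontinuity, use $f_{\mathbf U}\ge c$ on $\mathcal U_3$ and, for $\mathbf B^\top\mathbf z=0$,
$$|f(\mathbf B\mathbf u+\mathbf z)-f(\mathbf B\mathbf u'+\mathbf z)|\le L\min\{\|\mathbf u-\mathbf u'\|,\,e^{-\|\mathbf z\|/L}\}.$$

Condition (C1) also gives $f_{\mathbf U}\boldsymbol\Gamma\succeq c\mathbf I$ on $\mathcal U_1$. Apply (c) to $\tilde F$ and the leading right singular vector of $\boldsymbol\Delta$. It shows that $\operatorname{tr}\mathbf W\ge c$ on a ball of radius $r_0$ about a zero of $\tilde\sigma$ in $\mathcal U_0$. By (G3), applied to $\tilde\sigma$ with $t=H/2$,
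$$\frac1H\int_{|\bar\sigma|\le H}\operatorname{tr}\mathbf W\,d\mathbf u\ge c. \tag{A.9}$$

**– A kernel identity.** For every $\omega\in\mathbb R$,
$$-\int\nabla^2Q(t,\omega t)\,dt=\nu(\omega)\begin{pmatrix}\omega^2&-\omega\\-\omega&1\end{pmatrix},\qquad\nu(\omega)=-\int\kappa(t)\kappa''(\omega t)\,dt.$$
Indeed, the matrix on the left is symmetric, annihilates $(1,\omega)^\top$, and has lower right entry $\nu(\omega)$.

The function $\nu$ is continuous and positive. At zero it equals $8\int\kappa$. Elsewhere it equals $\omega^{-1}\int\kappa'(t)\kappa'(\omega t)\,dt$, and $\kappa'(t)$ has the sign of $-t$ on $(-1,1)$.

Now let $\omega=a-b\epsilon$, with $|a|\le C$ and $c\le|b|\le C$. By (C4), these variables are uniformly tight and have uniformly bounded densities. For each unit vector $(z_1,z_2)$, the event $\{|\omega|\le C',\ |z_1\omega-z_2|\ge c'\}$ therefore has probability at least $1/2$, for suitable constants $C',c'$. Hence
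$$\boldsymbol\Lambda(a,b):=-E_\epsilon\int\nabla^2Q\{t,(a-b\epsilon)t\}\,dt\succeq c\mathbf I_2. \tag{A.10}$$

**– Integration across the zero set.** On $\mathcal W$, we have $\|\tilde\theta(\mathbf x)-\bar F(\mathbf B^\top\mathbf x)\|\le Ch$. Each fiber $\{\mathbf x\in\mathcal W:\mathbf B^\top\mathbf x=\mathbf u\}$ with $\mathbf u\in\mathcal U_3$ has $(p-d)$-dimensional volume at least $c$. By (2.3), (A.1) and Fubini's theorem, the set
$$\mathcal N=\{\mathbf u\in\mathcal U_3:\bar F(\mathbf u)\not\sim_CF(\mathbf u)\}$$
has volume at most $Ch$.

Use a fixed Lipschitz partition of unity to write $\mathbf W=\sum_i\mathbf W_i$, with boundedly many terms, each supported in a ball of radius $r_0$. Only terms whose support meets $\{|\bar\sigma|\le H\}$ contribute to (A.8) or (A.9). For such a term, (A.2) gives a direction $\mathbf e$ with $\mathbf e^\top\nabla\bar\sigma\ge c$ on a ball in $\mathcal U_3$ that contains the $2r_0$-neighborhood of the support.

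Consider a line parallel to $\mathbf e$ that meets this support at a point where $|\bar\sigma|\le H$. Within the ball, $\{|\bar\sigma|\le H\}$ cuts out a segment of length at most $CH$. Parametrize it by $t=\bar\sigma/H\in[-1,1]$. Let $\mathbf u_*$ be the point $t=0$, and let $\eta=\mathbf e^\top\nabla\bar\sigma(\mathbf u_*)$. The length element is $H\{\eta^{-1}+o(1)\}dt$. Hölder continuity of the first derivatives gives
$$\sigma/H=b_0+bt+o(1),\qquad(\bar m-m)/H=a_0+at+o(1),\qquad|a|,|b|\le C.$$

Call the line *good* if it meets $\mathcal N$ in length at most $H/\sqrt M$. The other lines have $(d-1)$-dimensional measure at most $C/\sqrt M$. They contribute $O(M^{-1/2})$ to both (A.8) and (A.9).

On a good line, some point with $|t|\le C/\sqrt M$ lies outside $\mathcal N$. There $\|F-\bar F\|\le CH/\sqrt M$, so $|a_0|+|b_0|\le C/\sqrt M$. For large $M$, some point with $t\in[1/2,1]$ also lies outside $\mathcal N$. There $|\sigma|+h\ge cH$, so $|b|\ge c$.

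Let $\varepsilon_M$ be the supremum of $E\min\{1,(1+|\epsilon|)/\sqrt M\}$ over the laws in (C4). Then $M^{-1/2}\le\varepsilon_M\to0$. Since $\nabla^2Q$ is bounded and Lipschitz, integration over the segment of a good line gives
$$\begin{aligned}\frac1H\int\operatorname{tr}(\mathbf W_i\mathbf V)&=\eta^{-1}\operatorname{tr}\{\mathbf W_i(\mathbf u_*)\boldsymbol\Lambda(a,b)\}+O(\varepsilon_M)+o(1)\\&\ge\frac cH\int\operatorname{tr}\mathbf W_i-C\varepsilon_M-o(1),\end{aligned}$$
by (A.10). Integrate over the lines, sum over $i$, and use (A.9). The quantity (A.8) is then at least $c-C\varepsilon_M-o(1)$, which proves (A.7) for large $M$. ■

### Proof of Theorem 3

Let $C_1$ be the constant in the second part of (2.3). Fix $M$ as in Theorem 2, with $\sqrt M\ge2(C_1+1)$. For $P\in\mathcal P_s$, let $j^*$ be the last level with $s_{j^*}\le s$. Then $h_{j^*}\le2h_n(s)$, and $P\in\mathcal P_{s_j}$ for $j\le j^*$.

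At level $j$, put $Z_j=\|\Psi(\mathbf A_0)\|_F$ if the central subspace is represented by some $\mathbf A_0\in\mathcal A$, and $Z_j=0$ otherwise. By Theorem 2(i),
$$E(Z_j^2\mathbb 1_\Omega)\le Ch_j/n\quad\text{for every }j\le J. \tag{A.11}$$
If such an $\mathbf A_0$ exists and (2.4) holds, then $c_0\|\hat{\mathbf A}-\mathbf A_0\|_F\le2Z_j$. Hence, for a constant $C_2$,
$$\operatorname{dist}(\hat{\mathbf B}_j,\mathbf B)\le C_2Z_j. \tag{A.12}$$

Outside an event of probability at most $P(\Omega^c)+\sum_jC/(nh_j)=o(1)$, the following all hold:

- $\Omega$ occurs;
- (2.3) and (2.4) hold at every level $j\le j^*$;
- $C_2Z_j\le h_j/2$ at every level $j\le J$.

On this event, level 0 is accepted and satisfies (A.12). Suppose level $j-1$ satisfies (A.12), so that $\operatorname{dist}(\hat{\mathbf B}_{j-1},\mathbf B)\le h_j$. If $j\le j^*$, then $\operatorname{dist}(\tilde{\mathbf B}_j,\hat{\mathbf B}_{j-1})\le(C_1+1)h_j$, and level $j$ is accepted. Whenever level $j$ is accepted, whether or not $j\le j^*$,
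$$\operatorname{dist}(\tilde{\mathbf B}_j,\mathbf B)\le\sqrt M\,h_j/2+h_j\le\sqrt M\,h_j,$$
so (A.3) shows that it satisfies (A.12).

By induction, $\hat\jmath\ge j^*$ and
$$\operatorname{dist}(\hat{\mathbf B},\mathbf B)^2\le C_2^2\sum_{j\ge j^*}Z_j^2\mathbb 1_\Omega.$$
By (A.11), the right side has expectation at most $Ch_{j^*}/n\le Cr_n(s)^2$. Markov's inequality completes the proof. ■

### Proof of Theorem 4

Constants may now depend on $d,s,\delta$. Put $\ell=n^{-1/(s+k)}$ and $h=\ell^s=h_n(s)$, so that $nh\ell^k=1$. With $\mathbf e_i$ denoting the coordinate vectors, let
$$\mathbf B_\vartheta=(\mathbf e_1\cos\vartheta+\mathbf e_{d+1}\sin\vartheta,\ \mathbf e_2,\dots,\mathbf e_d).$$
In this family, $\mathbf Z=(X_2,\dots,X_d)$ is observed. We may therefore subtract $m_0(\mathbf Z)$ from $Y$ and take $m_0=0$.

**– The prior.** Let $\psi:\mathbb R^k\to[0,1]$ be smooth, supported in $[-1,1]^k$, and equal to 1 on $[-1/2,1/2]^k$. Set
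$$\zeta(\mathbf z)=h\sum_{\mathbf l\in\mathbb Z^k}\psi(\mathbf z/\ell-\mathbf l)\{\xi_{\mathbf l,1}+\xi_{\mathbf l,2}(z_1/\ell-l_1)\}.$$
The coefficients are independent, with density proportional to $(\delta_1^2-x^2)_+^8$. For a small constant $\delta_1$, every realization satisfies $\|\zeta\|_s\le\delta$ and $|\zeta|\le h$. The density $\pi$ of the pair $\boldsymbol\xi_{\mathbf l}$ satisfies $E\|\nabla\log\pi(\boldsymbol\xi_{\mathbf l})\|^6<\infty$. Let $\bar P_\vartheta$ be the law of the sample under $\mathbf B_\vartheta$, averaged over this prior.

**– Reduction to one score.** Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, with $\varphi_0=0$. For $y\ne0$, the map $\sigma\mapsto\varphi_\sigma(y)$ is smooth with bounded derivatives. Put $\sigma_i=T_i-\zeta_0(\mathbf Z_i)-\zeta(\mathbf Z_i)$. Under $\bar P_\vartheta$, the conditional density of the responses given the predictors is
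$$q=E_{\boldsymbol\xi}\prod_{i=1}^n\varphi_{\sigma_i}(y_i).$$
When all $y_i\ne0$, it is positive and smooth in $(T_1,\dots,T_n)$, and
$$\frac{\partial\log q}{\partial T_i}=E(S_i\mid\mathcal D),\qquad S_i=\frac{\epsilon_i^2-1}{\sigma_i},\qquad\mathcal D=(T_i,\mathbf Z_i,Y_i)_{i\le n}.$$
Here $\epsilon_i=Y_i/\sigma_i$, and $E(\cdot\mid\mathcal D)$ denotes integration against the posterior law of the coefficients.

The variables $\partial T_i/\partial\vartheta=-X_{i,1}\sin\vartheta+X_{i,d+1}\cos\vartheta$ are independent standard normals, and they are independent of $\mathcal D$ under $\bar P_\vartheta$. The law of $\mathcal D$ does not depend on $\vartheta$. Hence the Fisher information of the mixture equals $n\mathcal I$ for every $\vartheta$, where $\mathcal I=E[\{E(S_1\mid\mathcal D)\}^2]$. Integrating $|\partial q/\partial\vartheta|$ and applying the Cauchy–Schwarz inequality gives
$$\|\bar P_\vartheta-\bar P_0\|_{TV}\le\tfrac12|\vartheta|\sqrt{n\mathcal I}. \tag{A.13}$$
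We show that $\mathcal I\le C/h$.

**– Integration by parts.** Let $\mathbf l$ be the lattice point with $\mathbf Z_1/\ell-\mathbf l\in[-1/2,1/2)^k$. Define
$$\psi_i=\psi(\mathbf Z_i/\ell-\mathbf l),\qquad\boldsymbol\phi_i=\psi_i\,(1,\ Z_{i,1}/\ell-l_1)^\top,\qquad\rho_i=(Z_{i,1}-Z_{1,1})/\ell.$$
The gradient of $\sigma_i$ with respect to $\boldsymbol\xi_{\mathbf l}$ is $-h\boldsymbol\phi_i$. For $b\in\mathbb R$, let $\mathbf v=(1+b(Z_{1,1}/\ell-l_1),\ -b)^\top$. Then
$$\mathbf v^\top\boldsymbol\phi_i=\psi_i(1-b\rho_i),\qquad\mathbf v^\top\boldsymbol\phi_1=1,\qquad\|\mathbf v\|^2\le C(1+b^2).$$

Let $b$ and $t>0$ be functions of $\mathbf Z_1$ and $(T_i,\mathbf Z_i,Y_i)_{i\ge2}$, to be chosen below. For fixed data and fixed values of the other coefficients, the function
$$\boldsymbol\xi_{\mathbf l}\mapsto\kappa(\sigma_1/t)\,\pi(\boldsymbol\xi_{\mathbf l})\prod_i\varphi_{\sigma_i}(Y_i)$$
is $C^1$ with compact support. Its derivative in the direction $\mathbf v$ therefore integrates to zero. This gives
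$$E(S_1\mid\mathcal D)=E\big[\{1-\kappa(\sigma_1/t)\}S_1-t^{-1}\kappa'(\sigma_1/t)+\kappa(\sigma_1/t)\,G\ \big|\ \mathcal D\big],$$
where
$$G=\mathbf v^\top\Big\{h^{-1}\nabla\log\pi(\boldsymbol\xi_{\mathbf l})-\sum_{i\ge2}\boldsymbol\phi_iS_i\Big\}.$$

Apply Jensen's inequality, and then condition on the coefficients, $\mathbf Z_1$ and the other observations. Under this conditioning, $t$ and $G$ are fixed, $\sigma_1$ has a density bounded by 1, and $\epsilon_1$ is independent of $\sigma_1$. Since $0\le1-\kappa(x)\le\min(1,4x^2)$, integration over $\sigma_1$ and $\epsilon_1$ yields
$$\mathcal I\le C\,E(t^{-1}+tG^2). \tag{A.14}$$

**– Choice of direction.** Define the set of neighbors
$$\mathcal J=\{i\ge2:\ \|\mathbf Z_i/\ell-\mathbf l\|_\infty\le1,\ |T_i-\zeta_0(\mathbf Z_i)|\le2h\}.$$
Given $\mathbf Z_1$, each $i\ge2$ belongs to $\mathcal J$ independently, with probability at most $Ch\ell^k=C/n$. Put $w_i=h/|Y_i|$ and
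$$\Xi=\min_b\Big\{1+b^2+\sum_{i\in\mathcal J}w_i^2(1-b\rho_i)^2\Big\}.$$
Choose $b$ to be the minimizer, and $t=h/\sqrt\Xi$. Both depend only on the permitted data.

Let
$$\mathbf G_0=\nabla\log\pi(\boldsymbol\xi_{\mathbf l})-h\sum_{i\ge2}\boldsymbol\phi_iS_i\mathbb 1\{i\notin\mathcal J\}.$$
A term of this sum vanishes unless $\psi_i>0$ and $|\sigma_i|\ge h$. Given the coefficients and $\mathbf Z_1$, the terms are independent and centered. Their absolute moments of order $a\in\{2,6\}$ are at most
$$C\ell^k\int_{|\sigma|\ge h}(h/|\sigma|)^a\,d\sigma\le C/n.$$
For independent centered variables, Rosenthal's inequality [17] states that $E(\sum V_i)^6\le C\{\sum EV_i^6+(\sum EV_i^2)^3\}$. Applied to each coordinate, it gives $E\|\mathbf G_0\|^6\le C$.

Since $|hS_i|=w_i|\epsilon_i(\epsilon_i^2-1)|$, the Cauchy–Schwarz inequality gives
$$h^2G^2\le C\,\Xi\,W,\qquad W=1+\|\mathbf G_0\|^2+\sum_{i\in\mathcal J}\epsilon_i^2(\epsilon_i^2-1)^2.$$
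The set $\mathcal J$ is independent of the errors, and $E|\mathcal J|^3\le C$. Thus $EW^3\le C$. By (A.14) and Hölder's inequality,
$$\mathcal I\le\frac Ch\,E(\Xi^{1/2}W)\le\frac Ch\,(E\,\Xi^{3/4})^{2/3}. \tag{A.15}$$

**– The fractional moment.** If $\mathcal J$ is empty, then $\Xi=1$. Otherwise, let $j$ maximize $w_i$ over $\mathcal J$, and put $A=\sum_{i\in\mathcal J\setminus\{j\}}w_i^2$. We have $|\rho_i|\le3/2$ on $\mathcal J$, and $\rho_j\ne0$ almost surely. The choices $b=0$ and $b=1/\rho_j$ give, respectively,
$$\Xi\le1+w_j^2+A\qquad\text{and}\qquad\Xi\le C\max(1,\rho_j^{-2})(1+A).$$
Expanding, and using $w_i^4\le w_i^2w_j^2$, shows that $(1+w_j^2+A)(1+A)\le3\prod_{i\in\mathcal J}(1+w_i^2)$. Multiply the two bounds on $\Xi$ and raise the result to the power $3/8$:
$$\Xi^{3/4}\le C\prod_{i\in\mathcal J}(1+w_i^{3/4})(1+|\rho_i|^{-3/4}).$$

For $i\in\mathcal J$, we have $|\sigma_i|\le3h$ and $w_i=h/|\sigma_i\epsilon_i|$. The function $|x|^{-3/4}$ is locally integrable, and normal densities are bounded. Given the coefficients and $\mathbf Z_1$, integration over $\epsilon_i$, $T_i$ and $\mathbf Z_i$ therefore gives
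$$E\big[\mathbb 1\{i\in\mathcal J\}(1+w_i^{3/4})(1+|\rho_i|^{-3/4})\ \big|\ \boldsymbol\xi,\mathbf Z_1\big]\le Ch\ell^k=C/n.$$
By conditional independence, $E\,\Xi^{3/4}\le C(1+C/n)^{n-1}\le C$. Hence (A.15) gives $\mathcal I\le C/h$.

**– The testing bound.** Take $\vartheta=c'\sqrt{h/n}=c'r_n(s)$. For small $c'$, (A.13) gives $\|\bar P_\vartheta-\bar P_0\|_{TV}\le1/2$. Also $\operatorname{dist}(\mathbf B_\vartheta,\mathbf B_0)=\sqrt2\sin\vartheta$. Under one of the two mixtures, any estimator is therefore in error by at least half this distance with probability at least $1/4$. The same lower bound holds for the supremum over $\mathbf B$ and $\zeta$. ■

## References

[1] Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* **207** 425–517.

[2] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **42** 273–325.

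[3] Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* **2** 295–317.

[4] Gayraud, G. (1997). Estimation of functionals of density support. *Mathematical Methods of Statistics* **6** 26–46.

[5] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[6] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

[7] Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* **14**(2) 3–86.

[8] Kong, E. and Xia, Y. (2014). An adaptive composite quantile approach to dimension reduction. *The Annals of Statistics* **42** 1657–1688.

[9] Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Lecture Notes in Statistics **82**. Springer, New York.

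[10] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35** 454–466.

[11] Li, B., Artemiou, A. and Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. *The Annals of Statistics* **39** 3182–3210.

[12] Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86** 316–327.

[13] Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *The Annals of Statistics* **49** 1–20.

[14] Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. *Journal of the American Statistical Association* **107** 168–179.

[15] Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *The Annals of Statistics* **41** 250–268.

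[16] Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* **23** 1022–1055.

[17] Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* **8** 273–303.

[18] Wang, C., Shin, S. J. and Wu, Y. (2018). Principal quantile regression for sufficient dimension reduction with heteroscedasticity. *Electronic Journal of Statistics* **12** 2114–2140.
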